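# Online Active Perception with Limited Budget and Dependent Information Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a partially observable Markov decision process can refine its belief by buying observations at runtime. Ghasemi and Topcu guarantee a $1-1/\sqrt e$ fraction of the best affordable mutual information, provided that the sources are independent given the state. We remove this requirement, which makes the objective non-submodular. A block greedy strategy attains the factor $1-1/e-\varepsilon$ for Markov chain noise with arbitrary costs. With comparable costs, it also does so for noise of bounded treewidth and for weakly coupled lattice noise. We then classify all minor-closed families of dependency graphs: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time factor is either $1-1/e$ or $0$. For treewidth $w$, cost ratio $\Delta$ and input length $N$, the running time is $N^{O(w\Delta/\varepsilon)}$. This exponent is optimal under the Gap Exponential Time Hypothesis.

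## I. Introduction

A robot that is unsure of its position may ask nearby vehicles what they see. Each request costs power or bandwidth, so the robot must choose whom to ask. Ghasemi and Topcu [1] pose this choice within a partially observable Markov decision process (POMDP). Their Theorem 1 states that a generalized greedy rule collects at least $1-1/\sqrt e\approx0.393$ of the largest mutual information that the budget allows.

That theorem assumes that the sources err independently. Vehicles that share a reference signal or look through the same haze do not. Two reports may then be worthless separately and decisive together, because one cancels the error of the other. A single dependent pair can reduce the factor of the rule in [1] to an arbitrarily small number (Section IV).

We describe the dependence by a graph on the sources and obtain the factor $1-1/e-\varepsilon$, where $1-1/e\approx0.632$. The state is not a vertex of this graph. It may take any number of values and may affect both the individual reports and their correlations. We also determine the minor-closed families of graphs on which a constant factor is possible, and how much time the optimal factor requires.

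### A. Related Work

For independent sources, mutual information is monotone and submodular [2]. The guarantee in [1] rests on an analysis by Lin and Bilmes [3], which was repaired and sharpened in [4]–[6]. The exact factor of that greedy rule is now known to be about $0.42944$ [7]. Sviridenko [8] reaches $1-1/e$ by enumerating small initial sets, and Jiang et al. [9] do so with $O(n^2)$ evaluations. Krause and Guestrin [2] estimate the information by sampling, at the price of an additive loss. They also show that $1-1/e$ is optimal when the state is a vector of many variables. All of these guarantees need submodularity.

The closest result without submodularity is the batched greedy algorithm of Chen, Teng and Zhang [10], which extends work of Feldman and Izsak [11]. For unit costs and supermodular width $d$, its factor is $1-e^{-1/(d+1)}$. This is at most $1-1/\sqrt e$ whenever the objective is not submodular. Bounds based on the submodularity ratio [12] vanish on the example of Section IV. Dynamic programs on chains [13] and on Gaussian fields of bounded treewidth [14] address a different task, in which the objective is a sum of losses at the vertices.

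Our algorithm combines the batches of [10] with the enumeration of [8]. The contribution is its analysis and the matching lower bounds. Several ingredients come from elsewhere. Lemma 1 is akin to the subadditivity inequality of Daskalakis and Pan [15]. The decompositions follow Frederickson [16] and Baker [17]. The estimator is inspired by importance sampling for total variation distance [18], and the grid reduction borrows the idea of masking by shares from [19].

## II. Preliminaries and Problem Statement

### A. Preliminaries

*1) Beliefs and sources.* Fix a time step of a POMDP with finite state set $S$. After the agent's action and ordinary observation, the state $\mathbf s$ has distribution $b$. Auxiliary source $i\in[n]$ reports $\omega_i$ from a finite alphabet at cost $c_i>0$. Write $\omega_X=(\omega_i)_{i\in X}$ and $c(X)=\sum_{i\in X}c_i$. We scale costs so that $\min_i c_i=1$. The reports have joint law $P_s$ in state $s$, where we suppress the last action.

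*2) Set functions.* Logarithms are natural. Define

$$f(X)=I(\mathbf s;\omega_X),\qquad f_A(X)=f(A\cup X)-f(A)=I(\mathbf s;\omega_X\mid\omega_A).$$

The function $f$ is always monotone, and $f(\emptyset)=0$.

*3) Dependency graphs.* A graph $G$ on $[n]$ is a *dependency graph* if, under every $P_s$, the vectors $\omega_X$ and $\omega_Y$ are independent given $\omega_Z$ whenever $Z$ separates $X$ from $Y$ in $G$. The complete graph always qualifies. The independence assumption of [1] says that the edgeless graph qualifies.

In statements about running time, the input lists $b$, the costs, the budget and $G$. For each $s$ it also lists nonnegative rational tables on cliques of $G$ whose product is proportional to $P_s$. Such a factorization makes $G$ a dependency graph. The input length is $N$.

### B. Problem Statement

**Problem 1.** Given a budget $\bar c$, call $X$ *feasible* if $c(X)\le\bar c$. Find a feasible set $\iota^*$ that maximizes $f$.

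This is problem (7) of [1] without the independence assumption. We write $f^*=f(\iota^*)$. A randomized algorithm has factor $\alpha$ if it returns a feasible set of value at least $\alpha f^*$ with probability at least $2/3$.

## III. Online Active Perception with Dependent Sources

### A. Proposed Block Greedy Algorithm

The algorithm buys sources in small blocks, so that it can detect reports that are useful only together. It uses bounds $f^-(X)\le f(X)\le f^+(X)$ on feasible sets, with $f^+(X)-f^-(X)\le\tau$. Exact evaluation, as in [1], is the case $\tau=0$.

> **Algorithm 1** (block size $L$)
>
> 1. For each feasible *seed* $Y$ with $|Y|\le L$, set $A=Y$ and run step 2.
> 2. While possible, choose a nonempty $B\subseteq[n]\setminus A$ with $|B|\le L$ and $c(A\cup B)\le\bar c$ that maximizes $\big(f^+(A\cup B)-f^-(A)\big)/c(B)$, and add it to $A$.
> 3. Among the final sets of all runs, return the set $\iota^g$ with the largest $f^-$.

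The algorithm makes $n^{O(L)}$ evaluations and does not need to know $G$.

### B. Theoretical Analysis

The submodular inequality survives for sets that overlap in a separator.

**Lemma 1.** *If $X\cap Y$ separates $X\setminus Y$ from $Y\setminus X$ in $G$, then for every $A$,*

$$f_A(X\cup Y)+f_A(X\cap Y)\le f_A(X)+f_A(Y).$$

We will use this to cover $\iota^*$ by small overlapping blocks whose total cost barely exceeds $c(\iota^*)$. One of these blocks always makes good progress. The next lemma turns such progress into a guarantee.

**Lemma 2.** *Let $Y$ be a seed, $F\ge0$ and $C,\lambda>0$, with $c(Y)\le\bar c-\lambda$. Suppose that every $A\supseteq Y$ with $f(A)<F$ admits a nonempty $B$ with*

$$|B|\le L,\qquad c(B)\le\lambda,\qquad \frac{f_A(B)}{c(B)}\ge\frac{F-f(A)}{C}.$$

*Then*

$$f(\iota^g)\ge F-(F-f(Y))^+\exp\Big(-\frac{\bar c-\lambda-c(Y)}{C}\Big)-3n\tau.$$

Our main result follows.

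**Theorem 1.** *Let $0<\varepsilon<1$ and $\tau\le\varepsilon f^*/(9n)$. Assume one of the following.*

**(a)** *$G$ has treewidth at most $w$, all costs lie in $[1,\Delta]$, and $L=\lceil72(w+1)\Delta/\varepsilon\rceil$.*

**(b)** *$G$ does not contain the star $K_{1,t}$ as a minor, costs are arbitrary, and $L=t^2r(r+1)$ with $r=\lceil3/\varepsilon\rceil$.*

**(c)** *$G$ is a subgraph of $\mathbb Z^d$, all costs lie in $[1,\Delta]$, alphabets have at most $q$ symbols, and*

$$P_s(\omega)\propto\exp\Big(\sum_i h_i^s(\omega_i)+\sum_{ij\in G}J_{ij}^s(\omega_i,\omega_j)\Big),$$

*where $|h_i^s|\le h$, $|J^s_{ij}|\le\beta$ and $0<2d\tanh\beta<1$. Here $L$ is a constant depending only on $d,\Delta,q,h,\beta,\varepsilon$.*

*Then the output of Algorithm 1 satisfies*

$$I(\mathbf s;\omega_{\iota^g})\ge\Big(1-\frac1e-\varepsilon\Big)\,I(\mathbf s;\omega_{\iota^*}).$$

Case (b) with $t=1$ is the entire setting of [1]. With $t=3$ it includes all Markov chains. In general it includes independent groups of at most $t$ arbitrarily dependent sources. Cases (a) and (b) allow correlations of any strength, and case (c) allows unbounded treewidth.

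The defining sum for $f(X)$ has exponentially many terms. In cases (a) and (b) it can be avoided with no additive loss, however small $f^*$ is.

**Theorem 2.** *In cases (a) and (b), Algorithm 1 has a randomized implementation that runs in time $N^{O(L)}\log(2/\delta)$ and meets the guarantee of Theorem 1 with probability at least $1-\delta$.*

We next show that neither the factor nor the graph conditions in these two cases can be improved.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves any of the following:*

1. *a constant factor above $1-1/e$ on edgeless graphs with unit costs;*
2. *a positive constant factor on stars with arbitrary costs;*
3. *the factor $n^{\delta-1}$, for fixed $0<\delta<1$, on planar grids with unit costs, two states and at most 16 symbols per source.*

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $\mathcal G$ be a minor-closed family containing arbitrarily large graphs. The supremum of the constant factors achievable on $\mathcal G$ in randomized polynomial time is as follows.*

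| Costs | Equals $1-1/e$ if | Equals $0$ if |
|---|---|---|
| in $[1,\Delta]$, for any fixed $\Delta\ge1$ | $\mathcal G$ omits some planar graph | $\mathcal G$ contains all planar graphs |
| arbitrary | $\mathcal G$ omits some star | $\mathcal G$ contains all stars |

This follows from Theorems 2 and 3. Indeed, $\mathcal G$ contains all edgeless graphs, and excluding a fixed planar minor bounds the treewidth [20].

Finally, we consider the exponent. The randomized Gap Exponential Time Hypothesis (Gap-ETH) [21], [22] asserts that there are constants $\gamma_0,\delta_0>0$ with the following property. No randomized $O(2^{\delta_0q})$-time algorithm distinguishes satisfiable 3-CNF formulas with $q$ clauses from those in which every assignment violates at least $\gamma_0q$ clauses.

**Theorem 4.** *Under Gap-ETH there is $\kappa>0$ such that, for all integers $w,\Delta\ge1$ and all $0<\varepsilon\le\kappa$, no algorithm with running time $O(N^{\kappa w\Delta/\varepsilon})$ has factor $1-1/e-\varepsilon$ for treewidth $w$ and costs in $[1,\Delta]$.*

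The exponent in case (a) is therefore optimal in all three parameters, up to an absolute constant. In particular, the loss of $\varepsilon$ is unavoidable in polynomial time, even on forests with unit costs.

## IV. An Illustrative Example

Let the robot's position be uniform on $\{0,1\}^m$, with $m\ge3$. Four vehicles are in range, and it may query two. Vehicles 1 and 2 report the first and second bit of the position. Vehicle 3 reports an independent uniform offset $z$, and vehicle 4 reports $\mathbf s\oplus z$. The dependency graph has one edge.

Neither vehicle 3 nor vehicle 4 has positive gain without the other. The rule of [1] therefore selects $\{1,2\}$ and obtains 2 bits. Algorithm 1 with $L\ge2$ and exact evaluation selects $\{3,4\}$ and obtains all $m$ bits.

## V. Conclusion

We extended budgeted active perception to dependent sources, with the factor $1-1/e-\varepsilon$. We determined the optimal factor for every minor-closed family, and the optimal time exponent for bounded treewidth. The guarantees concern the information gathered at each step, and we make no claim about cumulative reward. In the lattice case we bound only the number of evaluations of $f$, and we have not shown that the factor is optimal there.

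## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Put $Z=A\cup(X\cap Y)$, $X'=X\setminus Z$ and $Y'=Y\setminus Z$. Since $Z$ separates $X'$ from $Y'$, we have $I(\omega_{X'};\omega_{Y'}\mid\mathbf s,\omega_Z)=0$. Hence

$$I(\mathbf s;\omega_{X'}\mid\omega_{Y'},\omega_Z)\le I(\mathbf s,\omega_{Y'};\omega_{X'}\mid\omega_Z)=I(\mathbf s;\omega_{X'}\mid\omega_Z).$$

The left side is $f_A(X\cup Y)-f_A(Y)$, and the right side is $f_A(X)-f_A(X\cap Y)$. ∎

*Lemma 2.* Follow the run from $Y$, and put $D(A)=F-f(A)$. Suppose $D(A)>0$ and $c(A)\le\bar c-\lambda$. For the promised $B$, the set $B\setminus A$ is nonempty, fits in the budget, and has score at least $D(A)/C$. So the chosen block $B'$ satisfies $f_A(B')+2\tau\ge c(B')D(A)/C$, which gives

$$D(A\cup B')\le e^{-c(B')/C}D(A)+2\tau.$$

Within $n$ steps, either $D(A)\le0$ or $c(A)>\bar c-\lambda$. Iterate the inequality up to that point. Later steps do not decrease $f$, and step 3 loses at most $\tau$. ∎

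## Appendix B: Proof of Theorem 1

If $|\iota^*|\le L$, then $\iota^*$ is a seed and $f(\iota^g)\ge f^*-\tau$. So assume $\bar c\ge c(\iota^*)\ge|\iota^*|>L$. Since $3n\tau\le\varepsilon f^*/3$, it suffices to obtain the factor $1-1/e-2\varepsilon/3$ from the other terms in Lemma 2. By convexity,

$$e^{-1+x}\le 1/e+2x/3\qquad(0\le x\le1).\tag{1}$$

Call $B_1,\dots,B_p$ a *cover* of $X$ if $f_A(X)\le\sum_jf_A(B_j)$ for every $A$. If a cover has total cost at most $C$, then for each $A$ some block has $f_A(B_j)/c(B_j)\ge f_A(X)/C$.

### Case (a)

Let $H=(w+1)\Delta$ and $\lambda=12H/\varepsilon$, so that $L\ge6\lambda$.

*The cover.* For any $X$, some bag $Z$ of a width-$w$ tree decomposition leaves at most half the cost of $X$ in each component of $G-Z$. Group the components into two sides $V_1,V_2$ with $c(X\cap V_i)\le\frac23c(X)$. To do so, use a single component if it carries at least a third of the cost. Otherwise add components until a third is reached or none remain.

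Set $X_i=(X\cap V_i)\cup Z$. By Lemma 1 and monotonicity, $X_1,X_2$ cover $X$. Moreover,

$$\tfrac13c(X)\le c(X_i)\le\tfrac23c(X)+H,\qquad c(X_1)+c(X_2)\le c(X)+2H.$$

Starting from $\iota^*$, split every set of cost above $\lambda$ in this way. Each child costs at most $5/6$ of its parent, so the process ends. It yields a cover by $p$ blocks with costs in $[\lambda/3,\lambda]$. Their total cost $C'$ satisfies

$$C'\le\bar c+2Hp\le\bar c+6HC'/\lambda=\bar c+\varepsilon C'/2.$$

Thus $C'\le C:=\bar c/(1-\varepsilon/2)$.

*The seed.* Start with $Y=\emptyset$, and let $y$ be the summed cost of the blocks used so far. While $y<2\lambda$ and $f(Y)<f^*$, add an unused block maximizing $f_Y(B_j)/c(B_j)$. Used blocks have zero gain, and unused blocks cost at most $C-y$ in total. Each step therefore multiplies $f^*-f(Y)$ by at most $(C-y-c(B_j))/(C-y)$. The product telescopes to

$$f^*-f(Y)\le(1-y/C)f^*.$$

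At the end $|Y|\le c(Y)\le y<3\lambda\le\bar c/2$, so $Y$ is a seed. If $f(Y)\ge f^*$, we are done. Otherwise $y\ge2\lambda$, and $f^*-f(Y)\le e^{-2\lambda/C}f^*$. Also,

$$\frac{\bar c-\lambda-y}{C-y}=1-\frac{\varepsilon C/2+\lambda}{C-y}\ge1-\varepsilon-\frac{2\lambda}{C}.$$

Apply Lemma 2 to the unused blocks, with $F=f^*$ and with $C-y$ in place of $C$. The resulting factor is $1-e^{-1+\varepsilon}$, and (1) finishes the case.

### Case (b)

For $X\subseteq[n]$, let $G_X$ be the graph on $X$ that joins two vertices when some path of $G$ connects them with no interior vertex in $X$.

A connected set $K$ of $G_X$ has at most $t-1$ neighbors in $G_X$ outside $K$. Otherwise, contracting $K$ together with the adjacent components of $G-X$ would give a $K_{1,t}$ minor. In particular, $G_X$ has maximum degree at most $t-1$.

List the breadth-first layers of $G_X$, one component after another, as $\Lambda_1,\Lambda_2,\dots$. Each layer is a root or the outside neighborhood of a connected set, so it has at most $t$ vertices. A path of $G$ between vertices of $X$ induces a walk in $G_X$. Hence each layer separates the earlier layers from the later ones in $G$.

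*Freeing part of the budget.* Put $m=(r+1)t$, so that $L=trm$. Let $P$ consist of the $L$ most expensive sources of $\iota^*$. The graph $G_{\iota^*}$ is $t$-colorable, so $P$ contains an independent set of size $rm$. Divide this set into groups $D_1,\dots,D_r$ of size $m$, and let $Z$ be the rest of $\iota^*$.

Every path of $G$ between two members of the independent set meets $Z$. Writing $Z_j=Z\cup D_1\cup\dots\cup D_j$ and applying Lemma 1 to $Z_j$ and $\iota^*\setminus D_j$, we get

$$f^*-f(\iota^*\setminus D_j)\le f(Z_j)-f(Z_{j-1}).$$

The right sides sum to at most $f^*$. So some group $D$ satisfies $F:=f(\iota^*\setminus D)\ge(1-1/r)f^*$. Take $Y=P\setminus D$, $\lambda=c(D)$ and $R=\iota^*\setminus P$.

*The cover.* Among the layers of $G_R$, some residue class of indices modulo $r$ has total cost at most $c(R)/r$. Cut the sequence at those layers, placing each cut layer in both adjacent blocks. Repeated use of Lemma 1 shows that the blocks cover $R$. Their total cost is at most $C:=(1+1/r)c(R)$. Each block has at most $m$ members, all in $R$, and so costs at most $\lambda$.

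For $A\supseteq Y$ we have $F-f(A)\le f_A(R)$. Also $\bar c-\lambda-c(Y)\ge c(R)$. Lemma 2 and (1) give the factor

$$(1-1/r)\big(1-e^{-r/(r+1)}\big)\ge1-1/e-2/r\ge1-1/e-2\varepsilon/3.$$

### Case (c)

Cheap separators need not exist here, so we prove an approximate substitute for Lemma 1. Put $\theta=2d\tanh\beta$. Distances are $\ell_1$ distances in $\mathbb Z^d$, and $\Gamma_j$ consists of $j$ and its neighbors in $G$. Implied constants depend only on $d,\Delta,q,h,\beta$.

**Claim.** *Let $o\notin A$ and $T\subseteq T'\subseteq[n]\setminus(A\cup\{o\})$. If $T'\setminus T$ is at distance at least $r$ from $o$, then*

$$f_{A\cup T'}(\{o\})\le f_{A\cup T}(\{o\})+O(\theta^{r/4})\max_jf_A(\Gamma_j).\tag{2}$$

*Proof.* Condition on $\omega_A$, and average over it at the end. The remaining sites form a model of the same kind, with $h$ replaced by $h+2d\beta$ and $b$ replaced by the posterior. All single-site conditional probabilities are bounded below by a positive constant.

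Changing one neighbor tilts the conditional law of a site by a function whose logarithm has range at most $4\beta$. This changes the law by at most $\tanh\beta$ in total variation. By Dobrushin's comparison theorem [23], the laws in a region under two boundary conditions then have a coupling whose disagreement probabilities satisfy $p_i\le\tanh\beta\sum_{j\sim i}p_j$ inside the region. Iterating gives the following fact.

**(M)** If two conditionings fix the same sites to the same values at all distances less than $\ell$ from a set $K$, then the resulting laws of $\omega_K$ differ by at most $|K|\theta^\ell$ in total variation.

Let $\delta_j(s)$ be the $\ell_1$ distance between the law of $\omega_{\Gamma_j}$ in state $s$ and its average over states. Pinsker's inequality gives $\mathbb E\,\delta_j(\mathbf s)^2\le2f_A(\Gamma_j)$, where the expectation includes $\omega_A$.

Fix states $s,s'$ and let $\Phi=\log(P_s/P_{s'})$. Fix a reference symbol $0$ at each site and set

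$$\phi_j(\omega)=\Phi(\omega_{\le j},0_{>j})-\Phi(\omega_{<j},0_{\ge j}).$$

Then $\Phi-\sum_j\phi_j$ is constant. By the Markov property, $\phi_j$ depends only on $\omega_{\Gamma_j}$ and is a difference of two log-ratios between the marginals of $P_s$ and $P_{s'}$ on $\Gamma_j$. These marginals are bounded below, so

$$\|\phi_j\|_\infty=O\big(\delta_j(s)+\delta_j(s')\big).$$

Let $u_s$ and $v_s$ be the laws of $\omega_o$ under $P_s$ given $\omega_T$ and $\omega_{T'}$, respectively. Interpolate between the two states by the laws proportional to $P_s^\xi P_{s'}^{1-\xi}$, for $0\le\xi\le1$. These laws also satisfy (M). Under either conditioning, the $\xi$-derivative of the probability that $\omega_o=y$ is

$$\sum_j\operatorname{Cov}(\mathbf 1_{\omega_o=y},\phi_j).$$

By (M), the $j$th covariance is $O(\theta^{|o-j|})\|\phi_j\|_\infty$. If $|o-j|\le r/2$, apply (M) to $\{o\}\cup\Gamma_j$: the covariances under the two conditionings differ by $O(\theta^{r/2})\|\phi_j\|_\infty$. So for every $j$ they differ by $O(\theta^{r/4+|o-j|/2})\|\phi_j\|_\infty$.

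Let a bar denote averaging over $s'$ drawn from the posterior given $\omega_T$. Put

$$x=v_s-\bar v,\qquad x'=u_s-\bar u,\qquad \Xi=\sum_j\theta^{|o-j|/2}\big(\delta_j(s)+\bar\delta_j\big).$$

Integrating in $\xi$ and averaging over $s'$ yields

$$\|x\|_1+\|x'\|_1=O(\Xi),\qquad\|x-x'\|_1=O(\theta^{r/4}\,\Xi).$$

Taylor's formula gives

$$D_{\rm KL}(v_s\|\bar v)=\sum_yx(y)^2\int_0^1\frac{(1-\xi)\,d\xi}{(1-\xi)\bar v(y)+\xi v_s(y)},$$

and likewise for $u_s,\bar u$. The denominators in the two formulas are bounded below, and by (M) they differ by $O(\theta^r)$. Hence

$$D_{\rm KL}(v_s\|\bar v)\le D_{\rm KL}(u_s\|\bar u)+O(\theta^{r/4}\,\Xi^2).$$

Now take expectations. Since $\bar v$ is a function of the reports alone, the left side averages to at least $f_{A\cup T'}(\{o\})$. The first term on the right averages to exactly $f_{A\cup T}(\{o\})$. Finally, $\sum_j\theta^{|o-j|/2}=O(1)$, so Cauchy–Schwarz and Jensen give $\mathbb E\,\Xi^2=O(\max_jf_A(\Gamma_j))$. This proves the claim.

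Tile $\mathbb Z^d$ by cubes $K$ of side $\ell$. Let $r_o$ be the distance from $o$ to the complement of its cube. Under a uniform shift of the tiling, each value of $r_o$ has probability at most $2d/\ell$. So some shift satisfies $\sum_{o\in\iota^*}\theta^{r_o/4}=O(|\iota^*|/\ell)$.

Expand $f_A(\iota^*)$ by the chain rule. Apply (2) with $T'$ the predecessors of $o$ in $\iota^*\setminus A$, and $T$ those in the same cube. This gives

$$f_A(\iota^*)\le\sum_Kf_A(\iota^*\cap K)+O(\bar c/\ell)\max_jf_A(\Gamma_j)\le\big(1+O(1/\ell)\big)\,\bar c\max_{1\le|B|\le m}\frac{f_A(B)}{c(B)},$$

where $m=\max(\ell^d,2d+1)$. Choose $\ell$ so that the term $O(1/\ell)$ is at most $\varepsilon/2$. Set $\lambda=m\Delta$ and $L=\lceil2\lambda/\varepsilon\rceil$.

Apply Lemma 2 with $Y=\emptyset$, $F=f^*$ and $C=(1+\varepsilon/2)\bar c$. Since $\bar c>L$, we have $(\bar c-\lambda)/C\ge1-\varepsilon$, and (1) finishes the proof. ∎

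## Appendix C: Proof of Theorem 2

We must enclose $f(A)$, for feasible $A$, in an interval of length at most $\varepsilon f^*/(9n)$. In case (a), a tree decomposition of width $w$ can be found in time $n^{O(w+1)}$ [24]. In case (b), pairs of consecutive layers of $G_{[n]}=G$ form one of width below $2t$. The sum-product algorithm therefore computes any marginal probability of $P_s$.

*A factorization.* We choose an ordered set $W\supseteq A$ and parent sets $\pi(j)$ of predecessors such that, for all $s$,

$$P_s(\omega_W)=\prod_{j\in W}P_s^j,\qquad P_s^j:=P_s(\omega_j\mid\omega_{\pi(j)}).$$

Conditionals on null events are taken to be uniform. The choice is as follows.

- In case (b), take $W=A$, ordered by the layers of $G_A$. The parents of $j$ are its predecessors in its own layer and the preceding one.
- In case (a) with $\bar c\le L$, take $W=A$, with all predecessors as parents.
- In case (a) with $\bar c>L$, take $W=[n]$, ordered by first appearance in a preorder traversal of the tree decomposition. The parents of $j$ are its predecessors in its first bag.

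In the first two situations $f(W)\le f^*$. In the third, each family $\{j\}\cup\pi(j)$ is feasible. The chain rule and the computation in Lemma 1 then give $f(W)\le\sum_jf(\{j\}\cup\pi(j))\le nf^*$. In all three, the families lie in the bags of a tree decomposition with bags of size at most $L$.

*An inequality.* Discard states of zero belief, and let $K=\lceil4+\log(1/\min_sb(s))\rceil$. For $p\in\mathbb R_{\ge0}^S$ with $\bar p=\sum_sb(s)p_s$, define

$$\operatorname{Ent}(p)=\sum_sb(s)p_s\log\frac{p_s}{\bar p},\qquad\operatorname{Hel}(p)=\sum_{s,s'}b(s)b(s')(\sqrt{p_s}-\sqrt{p_{s'}})^2.$$

We have

$$(\sqrt x-1)^2\le x\log x-x+1\le(4+\log^+x)(\sqrt x-1)^2.$$

The lower bound follows from $\log y\ge1-1/y$ at $y=\sqrt x$. The upper bound follows from $\log x\le x-1$ when $x\le1$, and from $\log y\le(y-1/y)/2$ when $x\ge1$.

Apply these bounds at $x=p_s/\bar p$. By convexity and the triangle inequality, the quantity $\sum_sb(s)(\sqrt{p_s}-\sqrt{\bar p})^2$ lies between $\operatorname{Hel}(p)/4$ and $\operatorname{Hel}(p)$. Therefore

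$$\tfrac14\operatorname{Hel}(p)\le\operatorname{Ent}(p)\le K\operatorname{Hel}(p).\tag{3}$$

*The sampling measure.* Write $p(\omega_X)=(P_s(\omega_X))_{s}$, so that $f(X)=\sum_{\omega_X}\operatorname{Ent}(p(\omega_X))$. With $0/0=0$, define

$$\mu(\omega_W)=\sum_{s,s'}b(s)b(s')\sum_{j\in W}\Big(\prod_{i<j}P_s^i\Big)\frac{(P_s^j-P_{s'}^j)^2}{P_s^j+P_{s'}^j}\Big(\prod_{i>j}P_{s'}^i\Big).$$

The fraction lies between one and two times $\big((P_s^j)^{1/2}-(P_{s'}^j)^{1/2}\big)^2$. Telescoping $\sqrt{P_s}-\sqrt{P_{s'}}$ over $j$, followed by Cauchy–Schwarz and (3), gives $\operatorname{Ent}(p(\omega_W))\le Kn\,\mu(\omega_W)$. The log-sum inequality makes $\operatorname{Ent}$ subadditive. Summing out $W\setminus A$ thus gives

$$\operatorname{Ent}(p(\omega_A))\le Kn\,\mu(\omega_A).\tag{4}$$

To bound the total mass $\|\mu\|$, let $h_{ss'}=\|\sqrt{P_s}-\sqrt{P_{s'}}\|_2$, computed on $W$. Apart from its weight $b(s)b(s')$, the term $(s,s',j)$ has mass at most

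$$2\,\Big\|\sqrt{P_s(\omega_{\pi(j)})P_s^j}-\sqrt{P_s(\omega_{\pi(j)})P_{s'}^j}\Big\|_2^2\le8h_{ss'}^2.$$

For the last step, insert $\sqrt{P_{s'}(\omega_{\pi(j)})P_{s'}^j}$ and use that marginalization contracts Hellinger distance. By (3), $\|\mu\|\le32nf(W)\le32n^2f^*$.

*The estimator.* If $\mu=0$, then $f(A)=0$. Otherwise draw $\omega_A$ from $\mu/\|\mu\|$ and form

$$\|\mu\|\operatorname{Ent}(p(\omega_A))/\mu(\omega_A).$$

By (4), this has mean $f(A)$ and lies in $[0,R]$, where $R=Kn\|\mu\|\le32Kn^3f^*$ is computable. Each term of $\mu$ is a product of tables on families. Its mass, its marginals and samples from it are therefore available by sum-product in time $N^{O(L)}$.

By Hoeffding's inequality, $\operatorname{poly}(K,n,1/\varepsilon)\log(2/\delta')$ samples give accuracy $\varepsilon R/(576Kn^4)\le\varepsilon f^*/(18n)$ with probability $1-\delta'$. Polynomially many bits of precision suffice for the logarithms. A union bound over the $n^{O(L)}$ evaluations finishes the proof. ∎

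## Appendix D: Proof of Theorem 3

We use the following form of Feige's theorem [25], given in [26, Proposition 3.2].

**Coverage gap.** *For each fixed $\eta>0$, a polynomial-time reduction maps a 3-CNF formula to sets $E_1,\dots,E_m\subseteq U$ and an integer $k$. If the formula is satisfiable, then $k$ sets cover $U$. Otherwise, any $j$ sets cover at most a fraction $1-e^{-j/k}+\eta$ of $U$.*

The cited statement covers $j/k$ up to any prescribed constant. For $j/k\ge\log(1/\eta)$ the bound is trivial.

*Parts 1 and 2.* Fix a constant $d$. Let $Q$ be polynomially bounded with $d\log|U|\le\eta\log Q$. The state $(u_1,\dots,u_d,x)$ is uniform on $U^d\times\mathbb Z_Q$.

The center of a star reports $z\in\mathbb Z_Q^d$, uniform subject to having sum zero. Put $z'=z+(x,0,\dots,0)$. For each coordinate $j$, leaf $i$ reports $z'_j$ if $u_j\in E_i$, and a blank otherwise. Leaves cost 1. The center's cost and the budget are both $k$, so the center can only be bought alone, and then it has value zero.

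Suppose that the sets of the leaves in $X$ cover a fraction $\pi$ of $U$. Given $u$, their reports determine $x$ if all $d$ coordinates are visible. Otherwise they are independent of $x$. Hence

$$\pi^d\le f(X)/\log Q\le\pi^d+\eta.$$

For a satisfiable formula, an algorithm of factor $\alpha$ finds $\pi^d\ge\alpha-\eta$. For an unsatisfiable one, every feasible set has $\pi\le1-1/e+\eta$. Small $\eta$ and large $d$ separate the two cases for any $\alpha>0$, which proves part 2. For $d=1$ the center is constant and can be deleted, and the cases are separated whenever $\alpha>1-1/e+2\eta$. This proves part 1.

*Part 3.* We reduce from the NP-complete problem of deciding whether $k$ of the triples $E_1,\dots,E_m$ cover $U$. The grid has $k+1$ rows for each $u\in U$, so $R=(k+1)|U|$ rows in all. It has $J$ input columns, followed by one readout column per triple. The budget is $k$, and sums of bits are taken modulo 2.

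The state $s$ is a uniform bit. Independently for each input column $l$, draw $\xi_l\sim\operatorname{Bernoulli}(s/J)$. Then draw bits $e_{1l},\dots,e_{Rl}$ uniformly subject to having sum $\xi_l$. Let $y_\rho=\sum_le_{\rho l}$. The reports are as follows.

- Input node $(\rho,l)$ reports $e_{\rho l}$, $\sum_{\rho'\le\rho}e_{\rho'l}$ and $\sum_{l'\le l}e_{\rho l'}$.
- The node in row $\rho$ of readout column $i$ reports $y_\rho$. For each $u\in E_i$, it also reports the sum of $y_{\rho'}$ over the rows $\rho'\le\rho$ that belong to $u$.

Each report has at most four bits. The partial sums obey recurrences along grid edges, and the law of $\xi_l$ is a table at the bottom node of column $l$. So $P_s$ factorizes on the grid.

If $k$ triples cover $U$, the bottom nodes of their columns determine $\sum_l\xi_l$. This bit is zero when $s=0$. When $s=1$, it equals one with probability $(1-(1-2/J)^J)/2>2/5$. Thus $f^*\ge(\log2)/5$.

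Now let $X$ be feasible, and suppose that the triples of the readout columns it meets miss some $u$. Some row $\rho_0$ of $u$ contains no node of $X$. Let $T$ be the set of input columns that $X$ meets. Then $\omega_X$ is a function of the columns in $T$ and of the bits $e_{\rho l}$ with $l\notin T$ and $\rho\ne\rho_0$. The latter bits are uniform and independent of the state and of the columns in $T$. Therefore

$$f(X)\le I(\mathbf s;\xi_T)\le k\,I(\mathbf s;\xi_1)\le(k\log2)/J.$$

The last step holds because $\xi_1$ can be simulated from a channel that reveals $\mathbf s$ with probability $1/J$ and erases it otherwise.

Take a polynomially bounded $J\ge m$ with $J^\delta>10kR$. Then $n\le2RJ$ and $n^{\delta-1}/5>k/J$. So an algorithm of factor $n^{\delta-1}$ exhibits a cover whenever one exists. ∎

## Appendix E: Proof of Theorem 4

Put $\gamma=\gamma_0/24$, $\sigma=w\Delta$ and $M=\lfloor\gamma\sigma/(27\varepsilon)\rfloor$. For $\varepsilon\le\gamma/27$ we have $M\ge\sigma$ and $M\ge\gamma\sigma/(54\varepsilon)$.

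Take a large Gap-ETH formula with three literal occurrences per clause. Add fewer than $M$ clauses on new variables so that $M$ divides the number $q$ of clauses. In the unsatisfiable case, every assignment violates at least $\gamma_0q/2=12\gamma q$ clauses.

*An inner set system.* Divide the clauses into $M$ equal groups. Define a random point $v$ as follows.

- With probability $1/2$, it is a uniform group index.
- Otherwise it is a triple $(o,o',\zeta)$. Here $o$ is a uniform occurrence, $o'$ is a uniform occurrence of the same variable, and $\zeta$ is a uniform bit.

A *labeling* of a group gives the variable of each occurrence a value, separately for each occurrence, so that every clause of the group is satisfied. Each group has $7^{q/M}$ labelings. A labeling defines an *inner set*. This set contains the group index, the triples in which the labeling gives $o$ the value $\zeta$, and the triples in which it gives $o'$ the value $1-\zeta$. Each inner set has probability at most $1/M$. A satisfying assignment gives $M$ inner sets that cover every point.

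In the unsatisfiable case, any $M$ inner sets cover probability at most $1-\gamma$. First suppose that there is one set per group. Give each variable its majority label. Every violated clause contains an occurrence that disagrees with the majority, so there are at least $12\gamma q$ such occurrences. If a fraction $p$ of a variable's occurrences is labeled 1, its triples are missed with probability $p(1-p)\ge\frac12\min(p,1-p)$. So at least a fraction $2\gamma$ of the triple mass is missed.

Now suppose that $g$ groups have no set. Keep one set from each other group, and fill the empty groups arbitrarily. The $g$ discarded sets add at most $g/(2M)$ in triple mass. The missing indices have mass $g/(2M)$, so the bound $1-\gamma$ still holds.

Consequently, in the unsatisfiable case, $rM$ inner sets cover at most

$$\psi(r)=\min\{r,\ 1-\gamma+(r-1)^+,\ 1\}.$$

Let $a=\sigma/M\in[27\varepsilon/\gamma,1]$. The function $(1+a)\psi(r)/(r+a)$ is largest at $r=1-\gamma$ or $r=1+\gamma$. Its values there are $1-\gamma a/(1-\gamma+a)$ and $1-\gamma/(1+\gamma+a)$. Both are at most $1-\gamma a/3$, so

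$$\psi(r)\le(1-9\varepsilon)\,\frac{rM+\sigma}{M+\sigma}.\tag{5}$$

*The perception instance.* Apply the coverage gap to the same formula with $\eta=\varepsilon$, obtaining $E_1,\dots,E_m\subseteq U$ and $k$. The state is $(u,v,x)$ with independent coordinates, where $u$ is uniform on $U$ and $x$ is uniform on $\mathbb Z_Q$. Choose $Q=\operatorname{poly}(q)$ so that the entropy of $(u,v)$ is at most $\varepsilon\log Q$.

For each $j\in[m]$, create one component of $G$ with two kinds of sources.

- There are $w$ *hubs* of cost $\Delta$. They report independent uniform elements of $\mathbb Z_Q$, whose sum we call $z_j$.
- There is one *leaf* of cost 1 for each inner set. It reports $x+z_j$ if $u\in E_j$ and $v$ lies in that inner set, and a blank otherwise.

The hubs of a component form a clique and are joined to its leaves, so the treewidth is $w$. The budget is $k(M+\sigma)$.

Given a set $X$, call a component *open* if $X$ contains all its hubs. Let $\pi(X)$ be the probability that some chosen leaf of an open component is not blank. Given $(u,v)$, the reports determine $x$ on this event and are independent of $x$ otherwise. Hence

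$$\pi(X)\le f(X)/\log Q\le\pi(X)+\varepsilon.$$

If the formula is satisfiable, opening $k$ suitable components with $M$ leaves each gives $\pi=1$. An algorithm of factor $1-1/e-\varepsilon$ then finds $X$ with $\pi(X)\ge1-1/e-2\varepsilon$.

If the formula is unsatisfiable, let $X$ be feasible. Let $\nu(v)$ count the open components in which a chosen inner set contains $v$. Summing (5) over the open components gives $\mathbb E\,\nu(v)\le(1-9\varepsilon)k$. The coverage gap and Jensen's inequality give

$$\pi(X)\le\mathbb E\big[1-e^{-\nu(v)/k}\big]+\varepsilon\le1-e^{-1+9\varepsilon}+\varepsilon<1-1/e-2\varepsilon.$$

So computing $\pi$ on the algorithm's output decides the gap problem.

*Running time.* For fixed $w,\Delta,\varepsilon$, the instance is built in time $7^{q/M}\operatorname{poly}(q)$. For large $q$, this time and $N$ are at most $8^{q/M}\le2^{162\varepsilon q/(\gamma\sigma)}$. If $\varepsilon\le\kappa$, an $O(N^{\kappa\sigma/\varepsilon})$-time algorithm therefore decides the gap problem in time $O(2^{162\kappa q/\gamma})$. This contradicts Gap-ETH when $\kappa<\min\{\gamma/27,\ \gamma\delta_0/162\}$. ∎

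## References

[1] M. Ghasemi and U. Topcu, "Online active perception for partially observable Markov decision processes with limited budget," arXiv:1910.02130, 2019.

[2] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," UAI, 2005.

[3] H. Lin and J. Bilmes, "Multi-document summarization via budgeted maximization of submodular functions," NAACL-HLT, 2010.

[4] J. Tang, X. Tang, A. Lim, K. Han, C. Li and J. Yuan, "Revisiting modified greedy algorithm for monotone submodular maximization with a knapsack constraint," SIGMETRICS, 2021.

[5] M. Feldman, Z. Nutov and E. Shoham, "Practical budgeted submodular maximization," arXiv:2007.04937.

[6] A. Kulik, R. Schwartz and H. Shachnai, "A refined analysis of submodular greedy," arXiv:2102.12879.

[7] K. Baliga, A. Xie and A. Byju, "Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly β* ≈ 0.42944," arXiv:2611.13575, 2026.

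[8] M. Sviridenko, "A note on maximizing a submodular set function subject to a knapsack constraint," Oper. Res. Lett., 2004.

[9] Z. Jiang, S. Chen, H. Zhang, W. Yang and S. Chen, "Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization," arXiv:2612.21633, 2026.

[10] W. Chen, S.-H. Teng and H. Zhang, "Capturing complementarity in set functions by going beyond submodularity/subadditivity," arXiv:1805.04436.

[11] M. Feldman and R. Izsak, "Constrained monotone function maximization and the supermodular degree," arXiv:1407.6328.

[12] A. Das and D. Kempe, "Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection," ICML, 2011.

[13] A. Krause and C. Guestrin, "Optimal value of information in graphical models," J. Artif. Intell. Res., 2009.

[14] S. Mahalanabis and D. Štefankovič, "Subset selection for Gaussian Markov random fields," arXiv:1209.5991.

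[15] C. Daskalakis and Q. Pan, "Square Hellinger subadditivity for Bayesian networks and its applications to identity testing," COLT, 2017.

[16] G. N. Frederickson, "Fast algorithms for shortest paths in planar graphs, with applications," SIAM J. Comput., 1987.

[17] B. S. Baker, "Approximation algorithms for NP-complete problems on planar graphs," J. ACM, 1994.

[18] A. Bhattacharyya, S. Gayen, K. S. Meel, D. Myrisiotis, A. Pavan and N. V. Vinodchandran, "Total variation distance meets probabilistic inference," arXiv:2309.09134.

[19] Y. Ishai, A. Sahai and D. Wagner, "Private circuits: Securing hardware against probing attacks," CRYPTO, 2003.

[20] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," J. Combin. Theory Ser. B, 1986.

[21] I. Dinur, "Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover," ECCC TR16-128, 2016.

[22] P. Manurangsi and P. Raghavendra, "A birthday repetition theorem and complexity of approximating dense CSPs," ICALP, 2017.

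[23] R. L. Dobrushin, "Prescribing a system of random variables by conditional distributions," Theory Probab. Appl., 1970.

[24] S. Arnborg, D. G. Corneil and A. Proskurowski, "Complexity of finding embeddings in a k-tree," SIAM J. Algebraic Discrete Methods, 1987.

[25] U. Feige, "A threshold of ln n for approximating set cover," J. ACM, 1998.

[26] T. Ezra, M. Feldman and M. Schlesinger, "On the (in)approximability of combinatorial contracts," arXiv:2311.18425.
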